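# What must each site keep? Exact conditions for lossless distributed preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sites observe dependent scientific variables through independent noise, and each reduces its data to a statistic that is sufficient under a local working model. Blocker and Meng (2013) proved that nothing is lost if the scientific model is a mixture of products of the working models. They left open the problem of finding a necessary and sufficient condition.

We give one. The reduction is lossless for all observation models exactly when every bounded unbiased estimator of zero in a working model has conditional mean zero given the other sites. For inference on the scientific parameter alone, the only exemption is an independent ancillary block of sites. For many fixed observation models, including Gaussian noise of uncertain variance, we determine all lossless distributed reductions and identify the coarsest. When the condition fails, we bound the worst-case Le Cam deficiency above and below with optimal constants. Finally, we exhibit models in which every site can reduce arbitrarily large records to three bits of entropy, while the mixture condition forces all sites but one to keep their raw data.

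**Keywords:** data compression; deficiency; distributed inference; multiphase inference; nuisance parameters; sufficiency

## 1. When is distributed preprocessing lossless?

### 1.1. Stating the problem

In the multiphase framework of Blocker and Meng (2013), site $i$ records a noisy version $Y_i$ of a scientific variable $X_i$. It knows its own instrument, but for $X_i$ it has only a working model. It computes a statistic $T_i(Y_i)$ that is sufficient under that model and discards the rest. A later analyst must infer the parameter $\theta$ of the joint law of $X=(X_1,\dots,X_r)$ from $T=(T_1,\dots,T_r)$.

Theorem 1 of Blocker and Meng says that $T$ is sufficient under their *distributed separability condition* (DSC): each scientific law is a mixture of products of working laws. Their Theorem 2 gives a different condition that is necessary if $T$ is to be sufficient for all observation models. The two conditions do not meet, and Sections 3.1 and 3.4 of their paper raise the problem of closing the gap.

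Theorems 1 and 2 below close it, for the likelihood and the Bayesian parts of their theorem respectively. Theorem 3 treats one fixed observation model and arbitrary local statistics. Theorem 4 is a quantitative version. Theorem 5 shows that the gain over DSC cannot be recovered by a better choice of working models.

### 1.2. Two motivating examples

Suppose two instruments measure related angles, with joint density proportional to
$$1+\rho\cos(x_1-x_2-\alpha),\qquad 0\le\rho\le1 .$$
Each site works with the cardioid densities, proportional to $1+a\cos x+b\sin x$ with $a^2+b^2\le1$. Under a mixture of products of cardioids, $|Ee^{\mathrm i(X_1-X_2)}|\le1/4$. The true value is $\rho/2$, so DSC fails for $\rho>1/2$. Yet our results show that, for any known instrument with positive bounded likelihood $k$, a site needs to report only the complex number
$$\int e^{\mathrm ix}k(y\mid x)\,dx\Big/\int k(y\mid x)\,dx .$$

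For a second example, take two competing populations following the auto-Poisson model of Besag (1974),
$$p(x_1,x_2)\propto \frac{e^{\alpha(x_1+x_2)-\beta x_1x_2}}{x_1!\,x_2!},\qquad\beta>0,$$
with Poisson working models. For a mixture of independent Poisson pairs, the sequence $(n!)^2p(n,n)$ is log-convex. Here it is strictly log-concave, so DSC fails again.

In both examples, the conditional law of each variable given the other belongs to the working model. This is already enough for lossless preprocessing.

### 1.3. Related work

Besides Blocker and Meng (2013), the closest work is that of Xu and Chen (2012) and Xu, Zhu and Chen (2013). They show that local statistics are globally sufficient if they are sufficient for a hidden variable that makes the observations independent of one another and of $\theta$. The latter paper also proves that global sufficiency implies local sufficiency when the observations are independent given $\theta$. More recently, Wakayama and Banerjee (2026) identify the coarsest reusable summary for conditionally independent groups, and de Heide (2026) discusses reduction of a single experiment before its use is known. Our converses allow dependent sites, and to our knowledge they are new.

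We use the classical theory of sufficiency (Halmos and Savage (1949), Bahadur (1954)), unbiased estimators of zero (Lehmann and Scheffé (1950)) and deficiency (Le Cam (1964)).

The difference between DSC and our condition parallels that between local hidden variables and no-signalling in physics. No-signalling distributions are known to be signed mixtures of local ones (Degorre et al. (2008), Al-Safi and Short (2013)). The scientific model in Theorem 5 adapts the correlations of Popescu and Rohrlich (1994), in the finite-field form of Buhrman and Massar (2005).

## 2. Models and concepts

### 2.1. A model for $r$ sites

All sample spaces and ranges of statistics are standard Borel. Test functions, denoted $f,h,\phi,\psi$, are bounded and measurable. We write $Qf=\int f\,dQ$, and $X_{-i}$ for the variables other than $X_i$.

The *scientific model* is any family $\{P_\theta:\theta\in\Theta\}$ of laws on $\mathcal X_1\times\dots\times\mathcal X_r$. We assume no dominating measure, so sites may share components. The *working model* at site $i$ is any nonempty family $\mathcal Q_i$ of laws on $\mathcal X_i$.

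An *observation model* consists of Markov kernels $K_{i,\xi_i}$, with $\xi=(\xi_1,\dots,\xi_r)$ ranging over a product set. Given $X$, the $Y_i$ are independent with laws $K_{i,\xi_i}(\cdot\mid X_i)$. The observation model is *known* if $\xi$ takes a single value. It is *dominated* if the kernels have densities $k_i(y\mid x,\xi_i)$, jointly measurable in $(y,x)$, with respect to $\sigma$-finite measures $\mu_i$.

A statistic is sufficient for a family if every test function has a conditional expectation, given the statistic, that is common to the family. We call $T_i(Y_i)$ *locally sufficient* if it is sufficient for the laws $QK_{i,\xi_i}$ as $Q\in\mathcal Q_i$ and $\xi_i$ vary. We call $T$ *lossless* if it is sufficient for $(\theta,\xi)$ under the true laws of $Y$. A lossless statistic remains so if $\xi$ is restricted to a subset, so our positive results also cover shared nuisance parameters.

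### 2.2. Defining orthogonality

In this notation, DSC requires probability measures $p_\theta$ and laws $Q_{i,\eta}\in\mathcal Q_i$ such that
$$P_\theta=\int Q_{1,\eta}\otimes\dots\otimes Q_{r,\eta}\;p_\theta(d\eta).\tag{2.1}$$
We replace it by a linear condition. Let
$$N_i=\{f: Qf=0\text{ for all }Q\in\mathcal Q_i\}.$$

**Definition 1 (Distributed orthogonality condition (DOC)).** DOC holds at site $i$ if
$$E_\theta[f(X_i)\mid X_{-i}]=0\quad\text{a.s., for all }f\in N_i\text{ and }\theta\in\Theta.\tag{2.2}$$

DSC implies DOC at every site, because (2.1) gives $E_\theta[f(X_i)\prod_{j\ne i}h_j(X_j)]=0$ for $f\in N_i$. The same argument works when $p_\theta$ is a finite signed measure.

On finite spaces, let $V_i$ be the linear span of $\mathcal Q_i$. Then (2.2) says that every conditional law of $X_i$ given $X_{-i}$ lies in $V_i$. DOC at all sites says that $P_\theta\in V_1\otimes\dots\otimes V_r$.

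The scientific model supplies a natural working model of its own.

**Definition 2.** The *conditional working model* $\mathcal Q_i^*$ consists of the laws $P_\theta(X_i\in\cdot\mid X_{-i}\in B)$ with $\theta\in\Theta$ and $P_\theta(X_{-i}\in B)>0$.

Its space $N_i^*$ of bounded unbiased estimators of zero consists exactly of those $f$ with $E_\theta[f(X_i)\mid X_{-i}]=0$ for all $\theta$. Thus DOC at site $i$ means $N_i\subseteq N_i^*$, and $\mathcal Q_i^*$ always satisfies it.

Local sufficiency can be stated in the same terms. By the definition of conditional expectation, $T_i$ is locally sufficient if and only if for each $\phi$ there is a bounded $\bar\phi$ such that
$$K_{i,\xi_i}\big[(\phi-\bar\phi\circ T_i)\,(\psi\circ T_i)\big]\in N_i\quad\text{for all }\psi\text{ and }\xi_i.\tag{2.3}$$

### 2.3. Which sites can be ignored?

**Definition 3.** A set $B$ of sites is *inert* if $X_B$ is independent of $X_{B^c}$ under every $P_\theta$, and the law of $X_B$ does not depend on $\theta$.

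If $B$ and $B'$ are inert, then $X_B$, $X_{B'\setminus B}$ and the remaining variables are mutually independent, and the first two have fixed laws. Hence $B\cup B'$ is inert. There is therefore a largest inert set, possibly empty, which we denote by $I$.

## 3. Exact criteria and their limits

We first ask which working models are safe for every instrument. We then fix the instrument, and finally we measure what is lost when the criterion fails.

### 3.1. Choosing a working model

**Theorem 1.** *The following are equivalent.*

*(a) DOC holds at every site.*

*(b) For every observation model, every collection of locally sufficient statistics is lossless.*

*(c) For every observation model with binary $Y_1,\dots,Y_r$ and at most two values of $\xi$, the minimal locally sufficient statistics are lossless.*

**Proof.** Assume (a). Given $\phi_i$, choose $\bar\phi_i$ as in (2.3). Conditioning on $X$ gives, for every bounded $\chi$,
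$$E_{\theta,\xi}\big[\{\phi_i(Y_i)-\bar\phi_i(T_i)\}\,\psi_i(T_i)\,\chi(Y_{-i})\big]=E_\theta[f(X_i)h(X_{-i})]=0.\tag{3.1}$$
Here $f\in N_i$ is the function in (2.3), and $h(X_{-i})=E_\xi[\chi(Y_{-i})\mid X]$. Applying (3.1) at one site after another,
$$E_{\theta,\xi}\prod_i\phi_i(Y_i)\psi_i(T_i)=E_{\theta,\xi}\prod_i\bar\phi_i(T_i)\psi_i(T_i).$$
So $\prod_i\bar\phi_i(T_i)$ is a version of $E_{\theta,\xi}[\prod_i\phi_i(Y_i)\mid T]$ for all $(\theta,\xi)$. The bounded functions of $Y$ that have a common version form a vector space closed under bounded monotone limits. The monotone class theorem gives (b), and (b) contains (c).

Assume (c). Take $f\in N_i$ with $|f|\le1$, and measurable sets $B_j\subseteq\mathcal X_j$ for $j\ne i$. Let $\xi\in\{-1,1\}$ and
$$\Pr(Y_i=\pm1\mid X_i=x)=\tfrac12\{1\pm\xi f(x)\},\qquad Y_j=1_{B_j}(X_j)\quad(j\neq i).$$
Under every working law $Y_i$ is a fair sign, so the minimal $T_i$ is constant. Hence $T$ is a function of $Y_{-i}$, and its law does not depend on $\xi$. Since $T$ is sufficient, the law of $Y$ does not depend on $\xi$ either. But
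$$E_{\theta,\xi}\prod_jY_j=\xi\,E_\theta\Big[f(X_i)\prod_{j\ne i}1_{B_j}(X_j)\Big].$$
The expectation on the right therefore vanishes for all choices of the $B_j$, which is (2.2). ∎

This contains the first part of Theorem 1 of Blocker and Meng. It also contains their Theorem 3, on statistics sufficient for $X_i$ itself, which is the case $N_i=\{0\}$.

#### Inference on $\theta$ alone

The converse just proved exhibits a loss of information about $\xi$. It does not exclude a much weaker condition when only $\theta$ matters. The next theorem does.

**Theorem 2.** *The following are equivalent.*

*(a) DOC holds at every site outside $I$.*

*(b) For every known observation model, $T$ is sufficient for $\theta$ whenever $T_i$ is locally sufficient for each $i\notin I$.*

*(c) For every known observation model with at most three outcomes per site, all of positive probability given any $x$, the minimal locally sufficient statistics are sufficient for $\theta$.*

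The proof uses the familiar correspondence between independence and factorization of generating polynomials. Fix a finite measurable partition of each $\mathcal X_j$, and identify a function $z_j$ that is constant on its cells with its vector of values. For a site $i$ and a test function $f$ on $\mathcal X_i$, put
$$L_\theta(z)=E_\theta\prod_jz_j(X_j),\qquad M_\theta(z_{-i})=E_\theta\Big[f(X_i)\prod_{j\ne i}z_j(X_j)\Big].$$
The polynomial $L_\theta$ is homogeneous of degree one in each group of variables $z_j$. Consequently each of its factors is homogeneous of degree zero or one in each group.

**Lemma 1.** *If DOC fails at a site $i\notin I$, there are $f\in N_i$, $\theta_0\in\Theta$ and finite partitions for which the polynomial identity*
$$M_{\theta_0}L_\theta=M_\theta L_{\theta_0}\tag{3.2}$$
*fails for some $\theta$. On finite spaces, the partitions into single points may be used.*

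**Proof.** Choose $f\in N_i$, $\theta_0$ and a measurable rectangle $C$ with $E_{\theta_0}[f(X_i)1_C(X_{-i})]\ne0$. No set $B\ni i$ is inert. So for each such $B$ there are a $\theta$ and a rectangle $A=A_B\times A_{B^c}$ violating
$$P_\theta(A)=P_{\theta_0}(X_B\in A_B)\,P_\theta(X_{B^c}\in A_{B^c}).\tag{3.3}$$
Take any partitions for which the sides of $C$ and of these finitely many rectangles are unions of cells. Then $M_{\theta_0}$ is a nonzero polynomial.

Suppose (3.2) holds for all $\theta$. Let $F$ be an irreducible factor of $L_{\theta_0}$ of degree one in $z_i$. Let $B\ni i$ be the set of groups in which $F$ has degree one. Since $M_{\theta_0}$ does not involve $z_i$, it is not divisible by $F$. Unique factorization and (3.2) give
$$L_\theta(z)=F(z_B)\,G_\theta(z_{B^c})\quad\text{for every }\theta.$$
As $L_\theta(\mathbf 1)=1$, we may normalize so that $F(\mathbf 1)=G_\theta(\mathbf 1)=1$. Setting $z_{B^c}=\mathbf 1$ and $\theta=\theta_0$ shows that $F=E_{\theta_0}\prod_{j\in B}z_j(X_j)$. Setting $z_B=\mathbf 1$ shows that $G_\theta=E_\theta\prod_{j\notin B}z_j(X_j)$. Thus (3.3) holds for all $\theta$ and all rectangles whose sides are unions of cells, a contradiction. ∎

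**Proof of Theorem 2.** Assume (a). Identity (3.1) holds at each $i\notin I$. The block $Y_I$ has a fixed law and is independent of $Y_{I^c}$. Hence
$$E[\phi_I(Y_I)\mid T_I]\prod_{i\notin I}\bar\phi_i(T_i)$$
is a common conditional expectation of $\phi_I(Y_I)\prod_{i\notin I}\phi_i(Y_i)$ given $T$. The monotone class theorem gives (b), and (b) contains (c).

Assume (c), and suppose that DOC fails at $i\notin I$. Take $f$, $\theta_0$ and the partitions from Lemma 1. Let all entries of $z$ lie in $(0,1/3)$, and choose $\varepsilon>0$ with $\varepsilon\|f\|_\infty<\min z_i$. At site $i$, give the outcomes $1,2,3$ the probabilities
$$z_i(x),\qquad z_i(x)+\varepsilon f(x),\qquad 1-2z_i(x)-\varepsilon f(x).$$
At each other site $j$, let $Y_j$ be Bernoulli with success probability $z_j(x)$.

Outcomes 1 and 2 at site $i$ are equally likely under every working law, so the minimal $T_i$ merges them. Thus $T$ takes the same value at the two sample points with $Y_{-i}=\mathbf 1$ and $Y_i\in\{1,2\}$. Their probabilities are $L_\theta(z)$ and $L_\theta(z)+\varepsilon M_\theta(z_{-i})$. By sufficiency, their ratio does not depend on $\theta$. So (3.2) holds on an open set of $z$, and hence identically, for every $\theta$. This contradicts Lemma 1. ∎

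#### The Bayesian version

Integrating out independent priors on the $\xi_i$ produces a known observation model. By (2.3), locally sufficient statistics remain locally sufficient after this integration. Sufficiency for $\theta$ makes the posteriors given $T$ and given $Y$ agree for every prior on $\theta$. Conversely, in the finite experiments of (c), agreement for all two-point priors makes every likelihood ratio a function of $T$, which is sufficiency.

Thus Theorem 2(a) is necessary and sufficient for the second conclusion of Blocker and Meng's theorem to hold for all observation models and priors.

### 3.2. Working with a fixed instrument

So far the observation model has been chosen adversarially. We now fix it, and allow arbitrary local statistics. We treat two classes of dominated observation models, both with strictly positive densities.

**Class U (uncertain noise).** Each $k_j(y\mid\cdot\,,\xi_j)$ is bounded. For each $j$ there are a countable set $\Xi_j^0$ of nuisance values and a bounded measurable $w_j>0$ such that, for every finite signed measure $\nu$ on $\mathcal X_j$:

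- (U1) If $\nu K_{j,\xi_j}=0$ for all $\xi_j$, then $\nu=0$.
- (U2) If, for some $y$, $\int k_j(y\mid x,\xi_j)\,\nu(dx)=0$ for all $\xi_j\in\Xi^0_j$, then $\nu w_j=0$.

The following instruments satisfy these conditions and may be combined across sites. In each, $\xi_j$ ranges over an open interval, however short, and $\Xi_j^0$ is its set of rational points.

1. *Gaussian noise,* $Y_j\sim N_d(X_j,\xi_j\mathrm{Id})$ with $\xi_j>0$. Fourier transforms give (U1). In (U2), the analytic function $s\mapsto\int e^{-s|y-x|^2}\nu(dx)$ vanishes on an interval, hence on $(0,\infty)$. Letting $s\downarrow0$ gives the conclusion with $w_j=1$.
2. *Poisson counts with background,* independent with means $X_{jl}+\xi_j$, where $X_j\in[0,\infty)^d$ and $\xi_j>0$. Laplace transforms give (U1). Up to a factor free of $x$, the likelihood is $e^{-\sum_l x_l}\prod_l(x_l+\xi_j)^{y_l}$. Its leading coefficient in $\xi_j$ gives (U2) with $w_j(x)=e^{-\sum_l x_l}$.
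3. *Contamination,* $k_j=(1-\xi_j)k^0(y\mid x)+\xi_ju(y)$ with $0<\xi_j<1$. Here $u$ is a positive density, and $k^0$ is bounded and satisfies (U1). Two values of $\xi_j$ separate the two terms, giving (U1), and (U2) with $w_j=1$.

**Class F (finitely many states).** Each $\mathcal X_j$ is finite and the observation model is known. The normalized likelihood
$$\lambda_j(y)=k_j(y\mid\cdot)\Big/\sum_xk_j(y\mid x)$$
is such that $\lambda_j(Y_j)$ has a Lebesgue density on the probability simplex. An example is nonsingular Gaussian noise added to affinely independent state means.

**Theorem 3.** *Fix an observation model, and let $T_i(Y_i)$, $i=1,\dots,r$, be arbitrary statistics.*

*(1) In class U, $T$ is lossless if and only if every $T_i$ is locally sufficient for $\mathcal Q_i^*$.*

*(2) In class F, $T$ is lossless if and only if $T_i$ is locally sufficient for $\mathcal Q_i^*$ for every $i\notin I$.*

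**Proof.** The "if" statements follow from Theorems 1 and 2. For the converses, let $T$ be lossless. All laws of $Y$ are equivalent to $\bigotimes_j\mu_j$. By the factorization theorem, their densities with respect to a reference law, with parameter $(\theta_0,\xi^0)$, are functions of $T$.

*Part (1).* Fix $i$ and $\phi$. Let $a(T_i,Y_{-i})$ be a bounded version of $E[\phi(Y_i)\mid T_i,Y_{-i}]$ under the reference law. The likelihood ratios are functions of $(T_i,Y_{-i})$, so this is a version under every $(\theta,\xi)$. We first show that $a$ does not depend on its second argument.

For each $\psi$ and $\xi_{-i}$, Fubini's theorem gives, for almost every value $v$ of $Y_{-i}$,
$$E_{\theta_0,\xi_i^0}\Big[\{\phi(Y_i)-a(T_i,v)\}\,\psi(T_i)\prod_{j\ne i}k_j(v_j\mid X_j,\xi_j)\Big]=0.\tag{3.4}$$
Outside a single null set of $v$, this holds for all $\xi_{-i}\in\prod_{j\ne i}\Xi_j^0$ and all indicators $\psi$ from a countable generating algebra. Fix such a $v$. Applying (U2) to one coordinate at a time replaces each factor $k_j$ in (3.4) by $w_j(X_j)$.

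It follows that $a(T_i,v)$ is a conditional expectation of $\phi(Y_i)$ given $T_i$ under the law
$$P_w(A)\propto E_{\theta_0,\xi_i^0}\Big[1_A(Y_i)\prod_{j\ne i}w_j(X_j)\Big].$$
This law is equivalent to $\mu_i$ and does not depend on $v$. Let $\bar\phi(T_i)$ be one bounded version of that conditional expectation. By Fubini's theorem, $a(T_i,Y_{-i})=\bar\phi(T_i)$ almost everywhere.

Now fix any $\theta$, $\xi_i$ and $\psi$, and put
$$f=K_{i,\xi_i}[(\phi-\bar\phi\circ T_i)(\psi\circ T_i)],\qquad \nu(B)=E_\theta[f(X_i)1_B(X_{-i})].$$
We have shown that $\bar\phi(T_i)=E_{\theta,\xi}[\phi(Y_i)\mid T_i,Y_{-i}]$ for every $\xi_{-i}$. Hence $\nu$ annihilates all products $\prod_{j\ne i}K_{j,\xi_j}(A_j\mid x_j)$. Applying (U1) to one coordinate at a time shows that $\nu$ vanishes on rectangles, so $\nu=0$. As $\theta$ was arbitrary, $f\in N_i^*$. This is (2.3) for $\mathcal Q_i^*$.

*Part (2).* Replace $\Theta$ by a finite subset, containing $\theta_0$, whose laws span the same linear space. This changes neither $I$ nor $N_i^*$. The likelihood ratios do not involve $y_I$, so fixing a typical $y_I$ shows that $T_{I^c}$ is sufficient in the marginal model of $Y_{I^c}$. That model has no nonempty inert set, and it has the same spaces $N_i^*$. We may therefore assume that $I$ is empty.

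Use the partitions into points, so that the likelihood is proportional to $L_\theta(\lambda_1(y_1),\dots,\lambda_r(y_r))$. Fix $i$, and write $L_\theta^g$ for the polynomial in $z_{-i}$ obtained by setting $z_i=g$.

We claim that for almost every $g$ in the simplex, the polynomials $L_\theta^g$, $\theta\in\Theta$, have no common nonconstant factor. Such a factor would involve exactly the groups in some nonempty set $B\not\ni i$. Let $C$ be the set of sites outside $B\cup\{i\}$. The matrix
$$A_B(g)=\Big(\sum_{x_i}g(x_i)P_\theta(x_i,x_B,x_C)\Big),\qquad\text{with rows }x_B\text{ and columns }(\theta,x_C),$$
would then have rank one. Suppose this happens for some $B$ on a set of $g$ of positive measure. The $2\times2$ minors are homogeneous polynomials in $g$, so they vanish identically. Thus the matrices $A_B(g)$, $g\in\mathbb R^{\mathcal X_i}$, form a linear space of matrices of rank at most one.

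The nonzero members of such a space all have the same column space or all have the same row space. Indeed, any two of them share one or the other, since their sum has rank at most one. If two have different column spaces, they share a row space. Any third differs in column space from one of these two, and so has that row space as well.

Taking $g$ to be the indicators of points, we conclude that
$$P_\theta(x)=a(x_B)\,b_\theta(x_i,x_C)\quad\text{for all }\theta,x,\qquad\text{or}\qquad P_\theta(x)=a(x_i,x_B)\,b_\theta(x_C)\quad\text{for all }\theta,x.$$
Then $B$ or $B\cup\{i\}$ is inert. This contradiction proves the claim.

By the claim and Fubini's theorem, there is a Borel set $G$ of values of $Y_i$, with null complement, having two properties. First, for $u\in G$ the polynomials $L_\theta^{\lambda_i(u)}$ have no common nonconstant factor. Second, if $u,u'\in G$ and $T_i(u)=T_i(u')$, then the likelihood ratios at $(u,v)$ and $(u',v)$ agree for almost every $v$.

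For such a pair put $g=\lambda_i(u)$ and $g'=\lambda_i(u')$. Then
$$L_\theta^g\,L_{\theta_0}^{g'}=L_\theta^{g'}L_{\theta_0}^g\quad\text{for all }\theta\tag{3.5}$$
on a subset of positive Lebesgue measure of the product of the other simplices. By homogeneity, (3.5) is a polynomial identity. So $L_{\theta_0}^g$ divides every $L_\theta^gL_{\theta_0}^{g'}$, and hence divides their greatest common divisor $L_{\theta_0}^{g'}$. The degrees agree, so $L_{\theta_0}^{g'}=cL_{\theta_0}^g$ for a constant $c$. By (3.5), $L_\theta^{g'}=cL_\theta^g$ for all $\theta$.

Comparing coefficients gives $Qg'=c\,Qg$ for every $Q\in\mathcal Q_i^*$. The likelihood ratios of $Y_i$ under $\mathcal Q_i^*$ are thus constant on the fibres of $T_i$ in $G$. On standard Borel spaces, a Borel function that is constant on the fibres of a Borel map is a Borel function of that map; this is a standard consequence of Lusin's separation theorem (Kechris (1995), Section 14). The factorization theorem now shows that $T_i$ is locally sufficient for $\mathcal Q_i^*$. ∎

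In both classes there is therefore a coarsest lossless distributed reduction. Site $i$ keeps a minimal locally sufficient statistic $T_i^*$ for $\mathcal Q_i^*$, except that inert sites in class F keep nothing. Any other collection of local statistics is lossless exactly when it determines this one, site by site, almost everywhere.

For finite state spaces, DOC itself is already necessary for a single ordinary instrument.

**Corollary 1.** *Fix an observation model in class F for which each $\lambda_j(Y_j)$ has an almost everywhere positive density, as in the Gaussian example. The minimal locally sufficient statistics of given working models are lossless if and only if DOC holds outside $I$.*

**Proof.** Theorem 2 gives one direction. For the other, the minimal statistics are $\tau_j(\lambda_j(Y_j))$, where $\tau_j(z_j)=(Qz_j/Q_0z_j)_Q$. Here $Q$ runs over a finite spanning subset of $\mathcal Q_j$, and $Q_0$ is a fixed member. If they are lossless, then by homogeneity $L_\theta/L_{\theta_0}$ is a function of $(\tau_j(z_j))_j$ almost everywhere on the positive orthant.

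For $f\in N_i$ we have $\tau_i(z_i+f)=\tau_i(z_i)$. Therefore
$$\frac{L_\theta+M_\theta}{L_{\theta_0}+M_{\theta_0}}=\frac{L_\theta}{L_{\theta_0}}$$
almost everywhere on a nonempty open set. This gives (3.2) for all $\theta$ and $\theta_0$, and Lemma 1 applies. ∎

### 3.3. Bounding what is lost

Working models will rarely satisfy DOC exactly. Write $\|P-P'\|=\sup_A|P(A)-P'(A)|$. The deficiency of $T$ relative to $Y$ is
$$\delta(T,Y)=\inf_R\,\sup_{\theta,\xi}\big\|P^Y_{\theta,\xi}-P^T_{\theta,\xi}R\big\|,$$
where $R$ ranges over Markov kernels. It bounds the extra risk caused by preprocessing in every decision problem about $(\theta,\xi)$ with loss in $[0,1]$. Let $D$ be its supremum over all dominated observation models and all locally sufficient statistics.

We measure the failure of DOC at site $i$ by
$$\Delta_i(\theta)=\sup\sum_mE_\theta\big|E_\theta[f_m(X_i)\mid X_{-i}]\big|,$$
where the supremum is over finite families in $N_i$ with $\sum_m|f_m|\le1$ pointwise. On finite spaces, $\Delta_i(\theta)$ is at most the expected $\ell_1$ distance from the conditional law of $X_i$ given $X_{-i}$ to $V_i$.

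**Theorem 4.** *We have*
$$\frac12\,\sup_\theta\max_i\Delta_i(\theta)\;\le\;D\;\le\;\sup_\theta\sum_{i=1}^r\Delta_i(\theta).$$
*For every $r$, each inequality is an equality for some models with $D>0$.*

**Proof.** *Upper bound.* By domination and local sufficiency, there is a conditional law $R_i(\cdot\mid t)$ of $Y_i$ given $T_i=t$ that is common to all working laws and all $\xi_i$. Let $S_i$ be the kernel that replaces $y_i$ by a draw from $R_i(\cdot\mid T_i(y_i))$. Write $P=P^Y_{\theta,\xi}$. The kernel $\bigotimes_iR_i$ reconstructs from $T$ the law $PS_1\cdots S_r$. Telescoping, and the fact that kernels contract total variation, give
$$\|P-PS_1\cdots S_r\|\le\sum_i\|P-PS_i\|.$$

Take finite partitions $\{A_m\}$ and $\{C_l\}$ of the ranges of $Y_i$ and $Y_{-i}$. The functions
$$f_m(x)=K_{i,\xi_i}(A_m\mid x)-(K_{i,\xi_i}S_i)(A_m\mid x)$$
belong to $N_i$ and satisfy $\sum_m|f_m|\le2$. The functions $h_l(X_{-i})=\Pr_\xi(Y_{-i}\in C_l\mid X)$ are nonnegative and sum to one. Hence
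$$\sum_{m,l}|(P-PS_i)(A_m\times C_l)|=\sum_{m,l}|E_\theta[f_m(X_i)h_l(X_{-i})]|\le2\Delta_i(\theta).$$
The supremum of the left side over partitions is $2\|P-PS_i\|$. This proves the upper bound.

*Lower bound.* Take $f_m\in N_i$ with $\sum_m|f_m|\le1$. For $\xi,s\in\{-1,1\}$, let $Y_i=(m,s)$ with probability
$$\tfrac12\{|f_m(X_i)|+s\,\xi f_m(X_i)\},$$
and let $Y_i=0$ otherwise. Erasing $s$ is locally sufficient. Each other site observes and retains the cell of $X_j$ in a finite partition.

The law of $T$ does not depend on $\xi$. For fixed $\theta$, the two laws of $Y$ are at distance
$$\sum_{m,C}|E_\theta[f_m(X_i)1_C(X_{-i})]|,$$
where $C$ runs over products of cells. By the triangle inequality, $\delta(T,Y)$ is at least half this sum. Its supremum over partitions is $\sum_mE_\theta|E_\theta[f_m(X_i)\mid X_{-i}]|$, which proves the lower bound.

*Equality on the right.* Let $X_i\in\{0,1\}$, with the point mass at 0 as the only working law. Let $X$ equal the $i$th unit vector with probability $d_i$, and 0 otherwise. Then $\Delta_i=d_i$. Take $Y_i=\xi_iX_i$ with $\xi_i\in\{1,2,\dots\}$, and take $T$ constant. The events $\{\max_iY_i=n\}$, $n\ge1$, are disjoint, and the $n$th has probability $\sum_id_i$ when $\xi=(n,\dots,n)$. Under any single reconstructed law their probabilities tend to zero. So $D\ge\sum_id_i$.

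*Equality on the left.* Let $X_1$ be a sign with mean $d>0$, with the fair sign as the only working law. Let the other spaces be single points. Then $\Delta_1=d$, and the other $\Delta_i$ vanish. For any observation model and any $\xi_1$, write the laws of $Y_1$ given $X_1=\pm1$ as $(1\pm u)\bar K$, where $\bar K$ is their average and $|u|\le1$. Then
$$\|P-PS_1\|=\frac d2\,E_{\bar K}\big|u-E_{\bar K}[u\mid T_1]\big|\le\frac d2\,(E_{\bar K}u^2)^{1/2}\le\frac d2 .$$
So $D\le d/2$. ∎

### 3.4. Gaps and counterexamples

The examples of Section 1.2 violate DSC for particular working models. One might hope to obtain the same compression from other working models that do satisfy it. In general this is impossible.

**Theorem 5.** *For every $r\ge2$ and every prime $q\ge3$, there are a finite scientific model and an observation model in class U with the following properties.*

*(1) Each $Y_i$ has entropy at least $\log_2q$ bits.*

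*(2) Some working models satisfying DOC have locally sufficient statistics with entropy at most 3 bits at every site.*

*(3) For any working models satisfying DSC, there are at least $r-1$ sites at which every locally sufficient statistic is one-to-one.*

**Proof.** Write $x_i=(s_i,a_i)\in\mathbb F_q^2$. For $\theta\in\mathbb F_q$, let $P_\theta$ be uniform on the solutions of
$$\sum_ia_i-\sum_{i<j}s_is_j=\theta.\tag{3.6}$$
Each $X_i$ is uniform on $\mathbb F_q^2$. At site $i$, with unknown probability $\xi_i\in(0,1)$, the pair $X_i$ is replaced by an independent uniform pair. The first coordinate is then recorded. The second is recorded, independently, with probability $\pi=1/\log_2q$, and is otherwise missing. This is a contamination model in class U, and (1) holds.

For (2), let $\mathcal Q_i$ consist of all laws with uniform first coordinate. Given $x_{-i}$, equation (3.6) has exactly one solution $a_i$ for each $s_i$. The conditional laws of $X_i$ therefore lie in $\mathcal Q_i$, and DOC holds. Let $T_i$ keep complete records and replace all incomplete ones by a single symbol. Under every working law, an incomplete record has uniform first coordinate, so $T_i$ is locally sufficient. Its entropy is at most $1+2\pi\log_2q=3$.

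For (3), we first show that a nonempty product set contained in (3.6) has at most one factor with two or more points. Suppose factors $i$ and $j$ contain $(s_i,a_i)\ne(s_i',a_i')$ and $(s_j,a_j)\ne(s_j',a_j')$. Fix the other coordinates. The alternating sum of the four instances of (3.6) gives
$$(s_i-s_i')(s_j-s_j')=0.$$
If, say, $s_i=s_i'$, then (3.6) forces $a_i=a_i'$, a contradiction.

Now take working models satisfying DSC. Suppose that for two sites $i\ne j$, the point masses at some $x_i$ and some $x_j$ are absent from $\mathcal Q_i$ and $\mathcal Q_j$. Complete these to a point $x$, and choose $\theta$ so that $x$ solves (3.6). Almost every product in (2.1) is supported on the solutions of (3.6). Since $P_\theta(x)>0$, one such product gives $x$ positive mass. Its factors at $i$ and $j$ are not point masses, contradicting the previous paragraph.

Thus at least $r-1$ working models contain every point mass. At such a site, a locally sufficient statistic can merge $y$ and $y'$ only if $k_i(y\mid\cdot\,,\xi_i)$ and $k_i(y'\mid\cdot\,,\xi_i)$ are proportional. The likelihood of a complete record $(s,a)$ is maximized only at $(s,a)$. That of an incomplete record $s$ is maximized exactly on $\{s\}\times\mathbb F_q$. So no two records can be merged. ∎

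Part (3) concerns mixture representations of the scientific model. Hidden variables for $Y$ itself, as in Xu, Zhu and Chen (2013), are less restricted. The proof of Theorem 1 shows that under DOC the statistic $T$ is such a variable, but verifying this already amounts to proving that $T$ is sufficient.

#### The hypotheses of Theorem 3 cannot simply be dropped

Let $X_i=(U_i,W_i)$ for $i=1,2$. Let the $U_i$ be independent $N(\theta,1)$, and let $(W_1,W_2)$ be an independent Gaussian pair with a fixed law and nonzero correlation. No site is inert. Under known standard Gaussian noise, the first coordinates of $Y_1$ and $Y_2$ are lossless. They are not locally sufficient for $\mathcal Q_i^*$, since conditioning on $W_2$ changes the law of $W_1$. By Theorem 3(1), they cease to be sufficient for $(\theta,\xi)$ once the noise variances are uncertain.

#### An earlier example revisited

Section 3.4 of Blocker and Meng (2013) considers $X_1=\theta Z_1$ and $X_2=\theta|Z_2|\operatorname{sign}(Z_1)$, with $\theta>0$, independent standard normal $Z_i$, centred Gaussian working models and unit Gaussian noise. The squared norms of $Y_1$ and $Y_2$ are stated there to be sufficient. DOC fails, as $f=\operatorname{sign}$ shows, so by Theorem 2 some instrument makes the local reduction lossy.

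In fact that Gaussian instrument does. In dimension one, the density of $X$ is the product of its marginals times $1+\operatorname{sign}(x_1x_2)$. With $c=\theta/\sqrt{1+\theta^2}$, it follows that
$$\Pr\nolimits_\theta\big(Y_1Y_2>0\,\big|\,|Y_1|,|Y_2|\big)=\tfrac12+\tfrac12\prod_{i=1}^2\{2\Phi(c|Y_i|)-1\},$$
which depends on $\theta$. The stated sufficiency is correct when the noise is absent.

## 4. Looking back and ahead

### 4.1. Why mixtures are not the whole story

By (2.3), local sufficiency depends on a working model only through linear constraints. A mixture representation adds a positivity requirement that sufficiency never uses.

For two sites with finite spaces, one can say exactly when this requirement matters. Suppose $\mathcal Q_i$ consists of all probability vectors in $V_i$, and let $C_i$ be the cone of nonnegative vectors in $V_i$. The laws satisfying DSC and DOC are the normalized elements of the minimal and maximal tensor products of $C_1$ and $C_2$, respectively. Aubrun et al. (2021) proved that these two products of finite-dimensional proper cones coincide if and only if one cone is simplicial. So in this setting DOC admits strictly more scientific laws unless one of the working models is a simplex.

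### 4.2. What remains open?

For a fixed, known instrument with infinitely many latent states, Section 3.4 shows that there can be lossless reductions beyond those described in Theorem 3. We have not classified them. Also, the upper bound in Theorem 4 applies to decisions about $\theta$ alone, but the lower bound uses a nuisance parameter. A quantitative form of Theorem 2 would have to account for blocks of sites that are nearly inert.
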